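# The Price of Positive Definiteness in Nonparametric Kernel Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that nearest neighbor divergence kernels on sample sets cannot be made positive semi-definite without losing their accuracy. Suppose two sets of $n$ points are drawn from Lipschitz densities on an unknown low-dimensional surface of unknown scale. The fixed-$k$ nearest neighbor estimator recovers their Hellinger affinity with polynomially small error. We prove that the best error of any Mercer kernel has exact order $1/\log^2 n$. In the maximum norm, Mercer kernels also need $n$ to grow polynomially with the ambient dimension merely to tell equal distributions from disjoint ones, whereas the nearest neighbor error does not depend on that dimension. On large enough datasets, both bounds extend to methods that repair the Gram matrix. We also construct explicit Mercer kernels that attain the optimal Hellinger rate, and polynomial rates for the $\chi^2$, Jensen–Shannon and intersection kernels.

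## 1. Introduction

Images, point clouds and galaxy clusters are often described by sets of feature vectors. To use such data in a kernel machine, one regards each set as a sample and estimates a kernel between the underlying distributions.

There are two ways of doing this. The first maps each set separately to a vector and takes inner products. Bags of words, pyramid matching, mean embeddings and learned set encoders all work this way, and all produce Mercer kernels. The second compares the two sets directly. Póczos, Xiong, Sutherland and Schneider [14] argued for the second way, using a $k$-nearest neighbor ($k$-NN) divergence estimator that needs no bins, codebook or bandwidth.

The direct approach has a drawback. Its Gram matrices need not be positive semi-definite (PSD), even when the kernel being estimated is PSD, so [14] discards their negative eigenvalues. One might hope that a better estimator would keep the advantages of $k$-NN and be a true kernel.

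In this paper we prove that no such estimator exists.

- **Scale.** When the scale of the data is unknown, $k$-NN estimates the Hellinger affinity to accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ points per set. The best Mercer kernel needs $\exp(\Theta(\varepsilon^{-1/2}))$ points, already for curves in the plane.
- **Dimension.** In the maximum norm on $\mathbb R^D$, the $k$-NN guarantee is independent of $D$. Every Mercer kernel has constant error unless $n\gtrsim D^{1/10}$, whichever divergence is used.
- **Repairs.** For large datasets, the same bounds hold for eigenvalue clipping and for codebooks learned from all the sets together.

The first gap depends on the target kernel in an unexpected way. The Hellinger affinity has the simplest possible feature map, $p\mapsto\sqrt p$, and the linear relations among these features are what cause the obstruction. For the $\chi^2$, Jensen–Shannon and intersection kernels we give bandwidth-free Mercer estimators with polynomial error.

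Section 2 reviews related work and Section 3 defines the problem. Section 4 states the separations, Section 5 gives the constructions, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2. Related Work

Póczos and Schneider [13] and Póczos et al. [14] proved consistency of fixed-$k$ divergence estimators. Singh and Póczos [15] obtained finite-sample rates, Berrett and Samworth [3] obtained efficient weighted versions, and Penrose and Yukich [12] treated nearest neighbor statistics on manifolds. Theorem 1 below is a result of this familiar kind and rests on the same Gamma approximation. We prove it because we need uniformity over scale and ambient dimension.

Sutherland et al. [17] pointed out that the projected Gram matrix is a valid kernel only on the sets used to compute it. Sutherland et al. [16] later gave true feature maps for the Hellinger, Jensen–Shannon and total variation kernels. That is the closest positive result we know. It uses kernel density estimates of smooth densities bounded below on a known cube. Our construction needs no knowledge of the support or the scale.

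Krishnamurthy et al. [11] found minimax rates for divergence estimation over smoothness classes. Cribeiro-Ramallo et al. [6] proved minimax lower bounds for kernel discrepancies. These bounds apply to all estimators, so they cannot separate Mercer kernels from indefinite ones. We know of no earlier bound that does so for divergence estimation.

Our construction uses a dyadic pyramid, as Grauman and Darrell [8] do. It also uses the description of homogeneous kernels as stationary kernels on a logarithmic axis, from Hein and Bousquet [9] and Vedaldi and Zisserman [18]. The new step is to let the masses of nested cubes traverse that axis. The sine window is classical [5].

The lower bounds borrow random perturbations on a fine grid from functional estimation [4]. Theorem 3 is a statistical counterpart of the poor embeddability of $\ell_\infty$ in Hilbert space [7]. Its Fisher information step resembles arguments in distributed estimation [2], and a related dependence on dimension occurs for replicable algorithms [10].

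## 3. Formal Problem Setting

Let $X$ and $Y$ be independent i.i.d. samples of size $n$ from distributions $P$ and $Q$ on $\mathbb R^D$. An *estimator* is a measurable real function $K(X,Y)$. It is a *Mercer kernel* if it is symmetric and all its Gram matrices are PSD. It may depend on $n$ and on the class defined below. We place no bound on its diagonal or its computational cost.

Our main targets are the affinities
$$A_\alpha(P,Q)=\int p^\alpha q^{1-\alpha}\,d\mu,\qquad 0<\alpha<1,$$
where $p,q$ are densities with respect to any dominating measure $\mu$. They determine the Rényi and Tsallis divergences. The Hellinger affinity $A=A_{1/2}$ is a PSD kernel on distributions. So is the Gaussian Hellinger kernel $\exp(-\lambda(1-A))$, $\lambda>0$, used in [14].

### 3.1. Regular Pairs

Fix $1\le d<D$ and $\Lambda\ge1$. Let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$, and let $\|\cdot\|$ be either the Euclidean or the maximum norm on $\mathbb R^D$.

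A *patch of scale* $\sigma>0$ is a set $\sigma\gamma(U)$. Here $U\subset\mathbb R^d$ is open, not necessarily connected, and has diameter at most $\Lambda$. The map $\gamma:U\to\mathbb R^D$ is differentiable, and for all $s,t\in U$,
$$\frac{|s-t|}{\Lambda}\le\|\gamma(s)-\gamma(t)\|\le\Lambda|s-t|,\qquad \|\gamma(s)-\gamma(t)-\gamma'(t)(s-t)\|\le\Lambda|s-t|^2 .$$

A pair $(P,Q)$ is *regular* if both distributions are concentrated on one finite union of patches such that:

1. the distance from each patch to the others is at least its own scale;
2. each patch has mass at least $1/\Lambda$ under both $P$ and $Q$;
3. on each patch, the densities of $P$ and $Q$ in the coordinate $t$, extended by zero, are $\Lambda$-Lipschitz on $\mathbb R^d$.

The densities may vanish and may have disjoint supports. We call $P$ regular if $(P,P)$ is regular. The error of $K$ for a target $\kappa$ is
$$\operatorname{err}(K;\kappa)=\sup_{(P,Q)\text{ regular}}\Big(\mathbb E\big[(K(X,Y)-\kappa(P,Q))^2\big]\Big)^{1/2}.$$
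The lower bounds assume that $\Lambda$ exceeds a constant depending only on $d$.

## 4. Positive Semi-Definite Kernel Estimation

Let $\rho_k(i)$ and $\nu_k(i)$ be the distances from $X_i$ to its $k$th nearest neighbor in $X\setminus\{X_i\}$ and in $Y$. The estimator of [14], run with the intrinsic dimension $d$ and capped at one, is
$$\widehat A_\alpha=\min\Big\{1,\ \frac{B_{k,\alpha}}n\sum_{i=1}^n\Big(\frac{(n-1)\rho_k(i)^d}{n\,\nu_k(i)^d}\Big)^{1-\alpha}\Big\},\qquad B_{k,\alpha}=\frac{\Gamma(k)^2}{\Gamma(k+1-\alpha)\Gamma(k-1+\alpha)}.$$

**Theorem 1 (Accuracy of $k$-NN).** *For fixed $k\ge2$ and $0<\alpha<1$,*
$$\operatorname{err}(\widehat A_\alpha;A_\alpha)\le C\,n^{-\min(\alpha,1-\alpha)/(8d+8)},$$
*where $C$ depends on $d,\Lambda,k,\alpha$ but not on $D$.*

Our main theorem says that no Mercer kernel comes close to this rate.

**Theorem 2 (Unknown scale).** *For all sufficiently large $n$, every Mercer kernel $K$ satisfies the following.*

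*(a) $\operatorname{err}(K;A)\ge c/\log^2n$, where $c=c(d)>0$.*

*(b) Let $F$ be entire and real on $\mathbb R$, with $F'(1)>0$, and let $\eta>0$. Then $\operatorname{err}(K;F(A))\ge c/(\log n)^{2+\eta}$, where $c=c(d,F,\eta)>0$.*

Part (b) covers the Gaussian Hellinger kernel at every width. Part (a) uses only single patches, with scales between a constant multiple of $n^{-4/d}$ and $1$. If $K$ is invariant under dilations, as $\widehat A_\alpha$ is, then (a) holds already for patches of scale one.

The next theorem concerns a known scale and applies to every divergence.

**Theorem 3 (Ambient dimension).** *Use the maximum norm and let $D\ge\max(n^{10},2d)$. Suppose $\kappa(P,P)=1$, and $\kappa(P,Q)=\kappa_0\in[0,1)$ whenever $P$ and $Q$ are mutually singular. Then every Mercer kernel satisfies*
$$\operatorname{err}(K;\kappa)\ge\frac{1-\kappa_0}4-C(d)\Big(\frac{n^{10}}D\Big)^{1/11},$$
*even if only single patches of scale one are allowed.*

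The Gaussian kernels built in [14] from the Hellinger and Bhattacharyya distances, and from Rényi and Tsallis divergences of order in $(0,1)$, all satisfy this hypothesis. Each is a continuous function of some $A_\alpha\in[0,1]$. By Theorem 1, $k$-NN estimates each of them to any fixed accuracy with $n$ independent of $D$.

### 4.1. Repairing the Gram Matrix

A *Gram procedure* maps $T$ sample sets, jointly and possibly at random, to a PSD $T\times T$ matrix $G$ whose diagonal entries are at most some $b_T=o(T)$. Its error is the supremum of the root mean squared error of $G_{st}$ over regular distributions $P_1,\dots,P_T$ and indices $s\ne t$ for which $(P_s,P_t)$ is regular.

**Corollary 4 (Repairs).** *For fixed $n$, the limit inferior as $T\to\infty$ of the error of any Gram procedure obeys the lower bounds of Theorems 2 and 3.*

Normalized kernels with a codebook learned from all $T$ sets are Gram procedures. So is the projection step of [14]. Indeed, if a symmetric matrix $\widehat G$ has entries in $[0,1]$, its positive part has diagonal entries at most $((\widehat G^2)_{tt})^{1/2}\le\sqrt T$. Projection can therefore turn polynomially accurate entries into logarithmically accurate ones. This is compatible with its being a contraction in the Frobenius norm, because errors on irregular pairs spread to the regular pairs.

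## 5. Constructing Mercer Kernels

Let $I$ range over the half-open dyadic cubes of $\mathbb R^D$ of all sizes, and let $I^*$ be the parent of $I$. Put $N=\sqrt n$. For a finite measure $P$ and a function $g\in L_2[0,\infty)$, define
$$\Phi_g(P)(I,\tau)=\sqrt{N\,P(I)\,P(I^*\setminus I)}\;\,g\big(NP(I)+\tau NP(I^*\setminus I)\big),\qquad \tau\in[0,1].\tag{1}$$
This is a vector in $\bigoplus_I L_2[0,1]$. We apply it to the empirical measures $\widehat P,\widehat Q$. For these, at most $2n$ cubes have a nonzero component.

**Theorem 5 (Mercer estimators).** *Below, $C$ depends on $d,D,\Lambda$ and the target. The functions $g,g_1,g_2$ depend only on $n$, $d$ and the target.*

*(a) For a suitable $g$, the Mercer kernel $\langle\Phi_g(\widehat P),\Phi_g(\widehat Q)\rangle$ is bounded by one and estimates $A$ with error at most $C/\log^2n$.*

*(b) For each of the targets*
$$\int\frac{2pq}{p+q}\,d\mu,\qquad \int\Big(\frac p2\log_2\frac{p+q}p+\frac q2\log_2\frac{p+q}q\Big)d\mu,\qquad\int\min(p,q)\,d\mu,$$
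*a suitable $g$ gives a Mercer kernel with error at most $Cn^{-1/(200d)}$.*

*(c) For suitable $g_1,g_2$, the asymmetric estimator $\langle\Phi_{g_1}(\widehat P),\Phi_{g_2}(\widehat Q)\rangle$ estimates $A_\alpha$ with error at most $Cn^{-\min(\alpha,1-\alpha)/(200d)}$.*

Theorems 2(a) and 5(a) together give
$$\inf_{K\text{ Mercer}}\operatorname{err}(K;A)\asymp\frac1{\log^2n}.$$
Since $\exp(\lambda(K-1))$ is Mercer whenever $K$ is, the optimal rate for the Gaussian Hellinger kernel is $(\log n)^{-2+o(1)}$. Part (c) shows that encoding the two sets separately is compatible with a polynomial rate. The logarithmic rate is due to positivity itself.

## 6. Discussion and Conclusion

The $k$-NN estimator adapts to scale and, in the maximum norm, ignores the ambient dimension. We have shown that each guarantee is out of reach for Mercer kernels. Its indefiniteness is thus necessary for its accuracy. A user who needs a true kernel across many scales can use (1) with the $\chi^2$, Jensen–Shannon or intersection kernel.

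The bounds are worst-case statements about kernel values, and do not directly bound classification error. Theorem 3 is specific to the maximum norm. The proof of Corollary 4 needs a number of sets exponential in a power of $n$ and $D$. We have not optimized the polynomial exponents.

## A. Supplementary Material

### A.1. Tools for the Lower Bounds

In Sections A.1–A.3, $C$ and $c$ denote positive constants depending only on $d$.

Each lower bound uses a finite family of regular pairs that does not depend on $K$. We may therefore assume that $K$ is bounded. To see this, note that $K(X,Y)\mathbf 1\{K(X,X)\le b\}\mathbf 1\{K(Y,Y)\le b\}$ is a Mercer kernel bounded by $b$. As $b\to\infty$, it converges to $K$ in mean square under every pair on which $K$ has finite error.

For finite signed measures on $(\mathbb R^D)^n$, put
$$\langle\zeta,\zeta'\rangle_K=\iint K\,d\zeta\,d\zeta'.$$
This form is PSD. Write $\zeta=w\Pi$ with $\Pi$ a probability measure and $w$ bounded, and draw $Z_1,\dots,Z_T$ independently from $\Pi$. Then $0\le T^{-2}\,\mathbb E\sum_{s,t}w(Z_s)w(Z_t)K(Z_s,Z_t)\to\langle\zeta,\zeta\rangle_K$.

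Write $[P]=P^{\otimes n}$, so that $\langle[P],[Q]\rangle_K=\mathbb EK(X,Y)$.

**Densities.** Let $\varphi(t)=\prod_{i\le d}(1-|t_i|)_+$. For $j\ge0$ and $\ell\in\mathbb Z^d$ with $|\ell|_\infty<2^j$, define the density
$$p_{j\ell}(t)=2^{jd}\varphi(2^jt-\ell)^2\Big/\int\varphi^2 .$$

**Surfaces.** Fix a small $\beta=\beta(d)>0$, to be chosen in Section A.2. Take a smooth $\chi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to one and which equals one on $[-\frac12+\beta,\frac12-\beta]^d$. For $0<h\le1$, let $\delta=h^2$ and $\mathcal N=\{y\in\mathbb Z^d:|hy|_\infty\le3\}$. We call the elements of $\mathcal N$ nodes. Given $z=(z_y)_{y\in\mathcal N}$ with $z_y\in\mathbb R^{D-d}$, set
$$f_z(t)=\delta\sum_{y\in\mathcal N}z_y\,\chi(t/h-y),\qquad t\in(-2,2)^d.$$
If each coordinate of $z_y$ varies by at most $2$ over the nodes, then each coordinate of $f_z$ has first and second derivatives bounded by $C$. Let $P^z_{j\ell}$ be the image of $p_{j\ell}$ under $t\mapsto(t,f_z(t))$, and let $P^z=P^z_{00}$.

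The next lemma says that the vector $[P^z]$ hardly depends on details that are too fine for the sample to cover.

**Lemma 6 (Unresolved detail).** *Let $z,z'$ be independent with a common finitely supported law under which the $z_y$ are independent. Suppose $n^2h^d\le1$, and $\mathbb EK(X,Y)^2\le4$ under $(P^z,P^z)$ for every possible $z$. Then*
$$\mathbb E\big\|[P^z]-[P^{z'}]\big\|_K^2\le Cnh^{d/2}.$$

*Proof.* A point $t$ *uses* the nodes $y$ with $|t/h-y|_\infty<1$. There are at most $2^d$ of them, and their values determine $f_z(t)$. Let $\xi_y$ be independent fair bits. For $\mathbf t=(t_1,\dots,t_n)$, let $W_\xi(\mathbf t)$ be the product of $2\xi_y$ over the distinct nodes used by $\mathbf t$. Let $\zeta(z,\xi)$ be the image of the measure $W_\xi(\mathbf t)\prod_ip_{00}(t_i)\,dt_i$ under the graph map of $f_z$. It depends only on those $z_y$ with $\xi_y=1$.

If $\mathbf t$ and $\mathbf t'$ share $Z$ nodes, then $\mathbb E_\xi(W_\xi(\mathbf t)-1)(W_\xi(\mathbf t')-1)=2^Z-1$. For fixed $z$, Cauchy–Schwarz gives
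$$\mathbb E_\xi\|\zeta(z,\xi)-[P^z]\|_K^2=\mathbb E\big[K(X,Y)(2^Z-1)\big]\le2\,(\mathbb E4^Z-1)^{1/2}.$$
Given $\mathbf t$, each $t_i'$ independently uses a node of $\mathbf t$ with probability at most $Cnh^d$, and then adds at most $2^d$ to $Z$. Hence $\mathbb E4^Z\le(1+Cnh^d)^n$, and the right side is at most $Cnh^{d/2}$.

Let $z''$ equal $z$ where $\xi=1$ and $z'$ where $\xi=0$. Then
$$\zeta(z,\xi)=\zeta(z'',\xi),\qquad\zeta(z'',1-\xi)=\zeta(z',1-\xi).$$
All four arguments have the law of $(z,\xi)$. Four applications of the bound above therefore connect $[P^z]$ to $[P^{z''}]$ and then to $[P^{z'}]$. ∎

### A.2. Proof of Theorem 2

**Part (a).** We compare a surface with its mirror image. The two must look alike at scale $1$ and orthogonal at scale $\delta$. If the error is $\varepsilon$, their correlation can change by only $O(\sqrt\varepsilon)$ each time the scale is halved.

Let $J$ be an even integer, $\delta=2^{-J}$ and $h=2^{-J/2}$. Take $z_y\in\{-1,1\}$ in one transversal coordinate and zero in the others. Thus $|f_z|\le\delta$ and $f_{-z}=-f_z$. On each *plateau* $h(y+[-\frac12+\beta,\frac12-\beta]^d)$, the function $f_z$ is the constant $\delta z_y$.

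*Step 1: the regular pairs.* Let $\mathcal F$ consist of the following pairs, for all $z$ and all levels up to $J$.

1. Any two, possibly equal, of $P^z_{j\ell}$ and its children $P^z_{j+1,2\ell+e}$, where $e\in\{-1,0,1\}^d$.
2. $(P^z_{j\ell},P^{-z}_{j\ell'})$ with $3\le|\ell-\ell'|_\infty\le6$.
3. $(P^z_{J\ell},P^{-z}_{J\ell'})$ with $|\ell-\ell'|_\infty\le2$, provided $\delta(\ell+[-3,3]^d)$ lies in a plateau.

Each pair is regular, with one patch of scale $2^{-j}$ (with $j=J$ for type 3).

For type 1, use $\gamma(s)=(s,2^jf_z(2^{-j}s))$ on $\ell+(-2,2)^d$.

For type 2, use this map on $\ell+(-\frac54,\frac54)^d$ and its mirror image on $\ell'+(-\frac54,\frac54)^d$. The two cubes are at least $\frac12$ apart and $|2^jf_z|\le1$, so the patch inequalities also hold between points of different cubes.

For type 3, the distributions lie on parallel flat pieces at distance $2\delta$. Parametrize these by two separated cubes.

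Pairs of types 2 and 3 have affinity zero.

Suppose $K$ has error at most $\varepsilon\le1$ on $\mathcal F$. Put $u_{j\ell}=[P^z_{j\ell}]$ and $v_{j\ell}=[P^{-z}_{j\ell}]$. Their squared norms lie in $[1-\varepsilon,1+\varepsilon]$. With weights $a_{j\ell}=\varphi(2^{-j}\ell)\in[0,1]$, define
$$S_j=2^{-jd}\sum_{|\ell-\ell'|_\infty\le2}a_{j\ell}\,a_{j\ell'}\,\langle u_{j\ell},v_{j\ell'}\rangle_K .$$
The sum has at most $C2^{jd}$ nonzero terms.

*Step 2: the coarsest level.* Let $z,z'$ be independent uniform sign arrays, and assume $n^2h^d\le1$. Apply Lemma 6 to $(z,z')$ and to $(-z,z')$. It follows that some $z$ satisfies $\|u_{00}-v_{00}\|_K^2\le Cnh^{d/2}$. Fix this $z$. Then
$$S_0=\langle u_{00},v_{00}\rangle_K\ge1-\varepsilon-Cnh^{d/2}.\tag{2}$$

*Step 3: the finest level.* Since $\delta/h=h$, the plateau condition fails for at most $C(\beta+h)2^{Jd}$ indices $\ell$. Their inner products are at most $2$ in absolute value, by Cauchy–Schwarz. All the others are of type 3. Thus
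$$|S_J|\le C(\varepsilon+\beta+h).\tag{3}$$
The constant here does not depend on $\beta$, and we choose $\beta$ so that $C\beta\le\frac18$.

*Step 4: consecutive levels.* The function $\varphi$ equals its multilinear interpolant on every dyadic grid. This gives
$$\sqrt{p_{j\ell}}=2^{-d/2}\sum_m\varphi(\tfrac m2-\ell)\sqrt{p_{j+1,m}},\qquad a_{j+1,m}=\sum_\ell a_{j\ell}\,\varphi(\tfrac m2-\ell),\tag{4}$$
where $\varphi(\frac m2-\ell)=0$ unless $|m-2\ell|_\infty\le1$.

Let $\tilde u_{j\ell}=2^{-d/2}\sum_m\varphi(\frac m2-\ell)u_{j+1,m}$. Expanding $\|u_{j\ell}-\tilde u_{j\ell}\|_K^2$ gives a bounded number of inner products of type 1. If they were replaced by the true affinities, the total would be zero, by the first identity in (4). Therefore
$$\|u_{j\ell}-\tilde u_{j\ell}\|_K\le C\sqrt\varepsilon,$$
and likewise for $v$. Substituting in $S_j$ and using Cauchy–Schwarz, we obtain
$$S_j=2^{-(j+1)d}\sum_{m,m'}b_{mm'}\langle u_{j+1,m},v_{j+1,m'}\rangle_K+O(\sqrt\varepsilon),$$
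$$b_{mm'}=\sum_{|\ell-\ell'|_\infty\le2}a_{j\ell}\,a_{j\ell'}\,\varphi(\tfrac m2-\ell)\,\varphi(\tfrac{m'}2-\ell').$$
There are three cases.

- If $|m-m'|_\infty\le2$, every nonzero product has $2|\ell-\ell'|_\infty\le4$. The restriction on the sum is then vacuous, and (4) gives $b_{mm'}=a_{j+1,m}a_{j+1,m'}$. These terms add up to $S_{j+1}$.
- If $3\le|m-m'|_\infty\le6$, then $0\le b_{mm'}\le1$ and the pair is of type 2. These terms contribute $O(\varepsilon)$.
- If $|m-m'|_\infty>6$, then $b_{mm'}=0$.

Hence
$$|S_j-S_{j+1}|\le C\sqrt\varepsilon.\tag{5}$$

*Step 5: conclusion.* Take the least even $J$ for which $n^2h^d\le1$ and the last term of (2) is at most $\frac14$. Then $\delta\asymp n^{-4/d}$ and $J\le C\log n$. For large $n$, (2), (3) and (5) yield $\frac12\le CJ\sqrt\varepsilon$. This proves (a), with the error measured on $\mathcal F$ alone.

**Part (b).** We convert a Mercer estimator of $F(A)$ into a Mercer estimator of $A$ on $\mathcal F$.

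Let $P_\circ$ be a flat copy of $p_{00}$ on a patch of scale one, at distance at least one from all the patches above. For $\theta\in[\pi/6,\pi/3]$, put $P_\theta=\cos^2\theta\,P_\circ+\sin^2\theta\,P$. If $(P,Q)\in\mathcal F$ has affinity $a$, then $(P_\theta,Q_{\theta'})$ is regular, and its target value is
$$\Psi_a(\theta,\theta')=F(\cos\theta\cos\theta'+a\sin\theta\sin\theta').$$
Note that $\partial_\theta\partial_{\theta'}\Psi_a(0,0)=F'(1)\,a$.

For $m\ge2$, take the points $\theta_i=\frac\pi6(1+\frac im)$, $0\le i\le m$. Let $c_i$ be the derivative at zero of the $i$th Lagrange polynomial for these points. On the complex unit disc that polynomial is bounded by
$$\frac{3^m}{(\pi/6m)^m\,i!\,(m-i)!}\le(36e/\pi)^m.$$
By Cauchy's estimate, $\sum_i|c_i|\le C_0^m$ for an absolute constant $C_0$.

The functional $\Psi\mapsto\sum_{i,i'}c_ic_{i'}\Psi(\theta_i,\theta_{i'})$ returns $\partial_\theta\partial_{\theta'}\Psi(0,0)$ exactly for polynomials of degree at most $m$. Since $\Psi_a$ is entire, for every $R>1$ it differs on $[0,2]^2$ from its Taylor polynomial of degree $m$ by at most $C_{F,R}R^{-m}$, uniformly in $a\in[0,1]$. Therefore
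$$\Big|\sum_{i,i'}c_ic_{i'}\Psi_a(\theta_i,\theta_{i'})-F'(1)a\Big|\le C_0^{2m}C_{F,R}R^{-m}.$$

Given a sample $X$, replace each point independently, with probability $\cos^2\theta_i$, by a fresh draw from $P_\circ$. Let $\zeta_{X,i}$ be the conditional law of the result, and put $\zeta_X=\sum_ic_i\zeta_{X,i}$. Then
$$K'(X,Y)=\langle\zeta_X,\zeta_Y\rangle_K/F'(1)$$
is a Mercer kernel. The modified sample has unconditional law $[P_{\theta_i}]$. Suppose $K$ has error at most $\varepsilon$ on the finitely many mixture pairs. Jensen's inequality and part (a), applied to $K'$, give
$$\frac{cF'(1)}{\log^2n}\le C_0^{2m}\big(\varepsilon+C_{F,R}R^{-m}\big).$$
Take $R>C_0^2$, and choose the least $m\ge2$ that makes the second term on the right at most half the left side. Then $m\le2\log\log n/\log(R/C_0^2)+O(1)$. For $R$ large enough, $C_0^{2m}=O((\log n)^\eta)$, which proves (b). ∎

### A.3. Proof of Theorem 3

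Put $h^d=(nD)^{-2/11}$ and $\Delta=(n^{10}/D)^{1/11}\le1$. Then $nh^{d/2}=\Delta$ and $h^{-d-4}/D\le h^{-5d}/D=\Delta$.

For $\theta\in[0,3/\delta]^{D-d}$, draw all the coordinates $z_{y,i}$ independently, with
$$\Pr(z_{y,i}=r)=\cos^2\big(\pi(r-\theta_i)/2\big)\quad\text{for integers } r \text{ with }|r-\theta_i|<1.$$
Only finitely many arrays $z$ can occur as $\theta$ varies. In the maximum norm, each $P^z$ is regular with a constant independent of $D$. Moreover, the $i$th coordinate of $f_z$ is within $\delta$ of $\delta\theta_i$.

We may assume that the error $\varepsilon$ is at most one. Then Lemma 6 applies, and $\|[P^z]\|_K^2\le2$. For $\bar u(\theta)=\mathbb E_\theta[P^z]$, the lemma and Jensen's inequality give
$$\mathbb E_\theta\|[P^z]-\bar u(\theta)\|_K^2\le C\Delta.\tag{6}$$

The map $\bar u$ is Lipschitz and takes values in a finite-dimensional space. When no $\theta_i$ is an integer, $\partial_i\bar u=\mathbb E_\theta(s_i[P^z])$, where $s_i$ is the score for $\theta_i$. The scores are independent and centered. Each node contributes Fisher information $\pi^2$, so each score has variance $\pi^2|\mathcal N|$. Bessel's inequality gives
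$$\sum_{i=1}^{D-d}\|\partial_i\bar u(\theta)\|_K^2\le2\pi^2|\mathcal N|\le Ch^{-d}.$$

Average this over $\theta$ and $i$. Along some axis-parallel segment crossing the parameter cube, the mean of $\|\partial_i\bar u\|_K^2$ is at most $Ch^{-d}/D$. Its endpoints $\theta,\theta'$ satisfy
$$\|\bar u(\theta)-\bar u(\theta')\|_K^2\le C\delta^{-2}h^{-d}/D\le C\Delta.$$
By (6), there are arrays $z$ and $z'$, possible under $\theta$ and $\theta'$ respectively, with $\|[P^z]-[P^{z'}]\|_K^2\le C\Delta$.

The two graphs are at distance at least $3-2\delta\ge1$, and their union has diameter at most $5$. They therefore form one patch of scale one, parametrized by two separated cubes. So $(P^z,P^{z'})$ is regular and mutually singular, and
$$C\Delta\ge\|[P^z]-[P^{z'}]\|_K^2\ge2(1-\varepsilon)-2(\kappa_0+\varepsilon).$$
Rearranging proves the theorem. ∎

### A.4. Proof of Corollary 4

Let $\Pi$ be the average of $[P]$ over the finitely many distributions used in the relevant proof. Draw $T$ sample sets $Z_1,\dots,Z_T$ independently from $\Pi$, run the procedure, and put
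$$K_T(x,y)=\frac1{T(T-1)}\sum_{s\ne t}\mathbb E[G_{st}\mid Z_s=x,\ Z_t=y].$$
This function is bounded and symmetric. By Jensen's inequality, its error on every pair used is at most that of the procedure. Taking expectations in $\sum_{s,t}w(Z_s)w(Z_t)G_{st}\ge0$ shows that the form
$$\langle w\Pi,w'\Pi\rangle=\iint K_T(x,y)w(x)w'(y)\,d\Pi(x)\,d\Pi(y)+\frac{b_T}{T-1}\int ww'\,d\Pi$$
is PSD for bounded $w,w'$.

Apart from positivity, the proofs above use only bounds on the integrals $\iint K\,d\zeta\,d\zeta'$ for a finite list of measures. The list consists of the $[P]$, the $\zeta(z,\xi)$ and, in Theorem 2(b), their images under $\zeta\mapsto\int\zeta_X\,d\zeta(X)$. Those bounds come from the error of $K$ alone, so they hold for $K_T$.

The listed measures do not depend on $T$ and have bounded densities with respect to $\Pi$. The added term therefore changes each of their inner products by $o(1)$. Running the proofs with this form and letting $T\to\infty$ gives the same lower bounds. ∎

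### A.5. Proof of Theorem 1

Constants here depend on $d,\Lambda,k,\alpha$, and we may assume that $n$ is large. Let $\mu$ be the sum, over the at most $\Lambda$ patches, of the images of Lebesgue measure on $U$. Its total mass and the densities $p,q$ are at most $C$.

**Balls.** For $x=\sigma\gamma(t)$, put $\sigma(x)=\sigma$ and $\omega(x)=\operatorname{vol}\{v:\|\gamma'(t)v\|\le1\}\in[1/C,C]$. For closed balls and all $r>0$,
$$\big|P(\mathcal B(x,\sigma r))-\omega(x)p(x)r^d\big|\le Cr^{d+1},\tag{7}$$
and similarly for $Q$. Indeed, for $r\le\frac12\Lambda^{-3}$ the ball meets only one patch. Within $U$, its preimage lies between the sets $\{s:\|\gamma'(t)(s-t)\|\le r\mp\Lambda^3r^2\}$. On these sets the density, extended by zero, is $p(x)+O(r)$. For larger $r$, (7) is trivial.

**Moments.** Set $r_0=n^{-1/(d+1)}$ and $\eta=r_0^{1/4}$. Define
$$\bar\rho_i=(n-1)\,\omega(X_i)\Big(\frac{\rho_k(i)}{\sigma(X_i)}\Big)^d,\qquad\bar\nu_i=n\,\omega(X_i)\Big(\frac{\nu_k(i)}{\sigma(X_i)}\Big)^d,\qquad R_i=\bar\rho_i/\bar\nu_i.$$
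Let $\mathcal E$ be the event that each patch contains more than $k$ points of $X$. Its complement has probability at most $C/n$.

On $\mathcal E$, work in the parameter domain of a patch. Around each point, take the open ball whose radius is half its $k$-NN distance. No $k+1$ of these balls share a point, since otherwise the center of the largest would have $k$ neighbors closer than its $k$-NN distance. Comparing volumes gives $\sum_i\bar\rho_i\le Cn$, so $\mathbb E[\bar\rho_1;\mathcal E]\le C$.

Given $X$, the mass $V=Q(\mathcal B(X_1,\nu_k(1)))$ stochastically dominates a $\mathrm{Beta}(k,n-k+1)$ variable. Hence $\mathbb E[1/(nV)\mid X]\le1/(k-1)$. If $\nu_k(1)\ge\sigma(X_1)r_0$, then $1/\bar\nu_1\le Cr_0$. Otherwise (7) gives $1/\bar\nu_1\le C(q(X_1)+r_0)/(nV)$. Consequently
$$\mathbb E[R_1;\mathcal E]\le C,\qquad\mathbb E[R_1;\mathcal E,\ q(X_1)<\eta]\le C\eta,\qquad\Pr(p(X_1)<\eta)\le C\eta.\tag{8}$$

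**Truncation.** Let $\bar\alpha=\min(\alpha,1-\alpha)$ and
$$Z_i=B_{k,\alpha}\min(R_i,1/\eta)^{1-\alpha}\,\mathbf 1\{p(X_i)\ge\eta,\ q(X_i)\ge\eta\}.$$
By (8) and Hölder's inequality, $\mathbb E[B_{k,\alpha}R_1^{1-\alpha}-Z_1;\mathcal E]\le C\eta^{\bar\alpha}$.

Define $Z^*$ in the same way from $R^*=q(X_1)G/(p(X_1)G')$, where $G,G'$ are $\mathrm{Gamma}(k,1)$ variables independent of each other and of $X_1$. The variable $R^*$ also satisfies (8), without the event $\mathcal E$, and $\mathbb E\,B_{k,\alpha}(R^*)^{1-\alpha}=A_\alpha$. Thus $|\mathbb EZ^*-A_\alpha|\le C\eta^{\bar\alpha}$.

**Coupling.** Condition on $X_1,X_2$. Except with probability $Cr_0^d$, the balls $\mathcal B(X_i,\sigma(X_i)r_0)$, $i=1,2$, are disjoint on the patches. The total variation distance between $\mathrm{Bin}(m,s)$ and $\mathrm{Poisson}(ms)$ is at most $s$ [1]. So, except with probability $Cr_0^d$, the other sample points in these balls agree with independent Poisson processes of intensities $(n-2)P$ and $nQ$.

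In a Poisson process, the $k$-NN distance is the first radius at which the ball's intensity reaches a $\mathrm{Gamma}(k,1)$ threshold. The four thresholds here can be taken independent. If $p(X_i),q(X_i)\ge\eta$, then (7) has relative error $O(r_0/\eta)$ for $r\le r_0$, and both intensities at $r_0$ are at least $c\eta/r_0$. By Markov's inequality, the thresholds are reached inside the balls except with probability $Cr_0/\eta$. When they are, $R_i=R_i^*(1+O(r_0/\eta))$.

We have thus coupled $Z_1,Z_2$ to independent copies $Z_1^*,Z_2^*$ of $Z^*$, with $\mathbb E|Z_i-Z_i^*|\le Cr_0/\eta^2$. All these variables are at most $C/\eta$. By exchangeability,
$$\mathbb E\Big(\frac1n\sum_iZ_i-\mathbb EZ^*\Big)^2\le\frac C{n\eta^2}+\frac{Cr_0}{\eta^3}\le C\eta.$$
Hence $\mathbb E|\widehat A_\alpha-A_\alpha|\le C\eta^{\bar\alpha}$. The absolute error is at most one, so its second moment obeys the same bound. ∎

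### A.6. Proof of Theorem 5

Constants may now depend on $D$. Let $\mu,p,q$ be as in Section A.5, and put
$$\kappa_{g_1,g_2}(a,b)=ab\int_0^\infty g_1(am)\,g_2(bm)\,dm.$$

**Lemma 7 (Pyramid features).** *Let $g_1,g_2$ be $H$-Lipschitz on $[0,\infty)$ and vanish on $[1,\infty)$. Then $\langle\Phi_{g_1}(\widehat P),\Phi_{g_2}(\widehat Q)\rangle$ estimates $\int\kappa_{g_1,g_2}(p,q)\,d\mu$ with error at most $CH^2n^{-1/(17d)}$.*

*Proof.* Let $g$ be either function. Then $|g|\le H$ and $|g(x)-g(y)|\le H\sqrt{|x-y|}$.

*Norms.* The squared norm of the part of $\Phi_g(P)$ indexed by a family $\mathcal I$ of cubes is
$$\int\sum_{I\in\mathcal I,\ I\ni x}\ \int_{NP(I)}^{NP(I^*)}g(m)^2\,dm\ dP(x).\tag{9}$$
For each $x$, the inner intervals do not overlap. Hence $\|\Phi_g(P)\|^2\le P(\mathbb R^D)\int g^2$. In particular, it suffices to treat large $n$.

*Stability.* Let $\phi(a,b)(\tau)=\sqrt{Nab}\,g(Na+\tau Nb)$. We claim that
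$$\|\phi(a,b)-\phi(a',b')\|_{L_2[0,1]}\le2H\big(\sqrt{|a-a'|}+\sqrt{|b-b'|}\big).\tag{10}$$
By rescaling, take $N=1$. Increasing $a$ to $a'$ changes $\phi$ pointwise by at most $2H\sqrt{b(a'-a)}\,\mathbf 1\{\tau b\le1\}$, which has norm at most $2H\sqrt{a'-a}$. Increasing $b$ to $b'$ has no effect unless $a\le1$. In that case the pointwise change is at most
$$H\sqrt{b'-b}+H\sqrt{\tau b(b'-b)}\,\mathbf 1\{\tau b\le1\}\le2H\sqrt{b'-b}.$$
This proves (10).

*Relevant cubes.* For a patch of scale $\sigma$, call a dyadic cube that meets it *top* if its side lies in $\sigma n^{-1/(4d)}(\frac12,1]$, and *bottom* if its side lies in $\sigma n^{-3/(4d)}(\frac12,1]$. For large $n$, each top cube meets only one patch, so the top cubes are disjoint. There are at most $Cn^{1/4}$ top cubes and $Cn^{3/4}$ bottom cubes. Each bottom cube has $\mu$-mass at most $Cn^{-3/4}$. Call a cube *middle* if it contains a bottom cube and lies strictly inside a top cube.

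By (9), the cubes strictly inside bottom cubes contribute at most $H^2N\sum_{\text{bottom}}\widehat P(I)^2$ to $\|\Phi_g(\widehat P)\|^2$. This has mean at most $CH^2n^{-1/4}$.

Cubes containing a top cube contribute to (9) only at points $x$ whose top cube has empirical mass below $1/N$. Their total is at most $CH^2n^{1/4}/N=CH^2n^{-1/4}$.

Discarding all but the middle cubes therefore changes the inner product by at most $CH^2n^{-1/8}$ in root mean square.

*Freezing the densities.* On each top cube, replace $p,q$ by their values $\bar p,\bar q$ at one point of the patch in that cube. This changes them by at most $Cn^{-1/(4d)}$. Put $\bar P=\bar p\mu$ and $\bar Q=\bar q\mu$. Middle cubes occupy $O(\log n)$ levels, and each has $2^D-1$ siblings. By (10), on the middle cubes,
$$\mathbb E\|\Phi_g(\widehat P)-\Phi_g(\bar P)\|^2\le CH^2\log n\ \mathbb E\sum_{\text{bottom}}|\widehat P(I)-\bar P(I)|\le CH^2\big(n^{-1/8}+n^{-1/(4d)}\big)\log n.$$
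The same holds for $Q$. Replacing $\widehat P,\widehat Q$ by $\bar P,\bar Q$ thus costs at most $CH^2n^{-1/(17d)}$ in root mean square.

*Telescoping.* Let $I_x$ and $R_x$ be the bottom and top cubes containing $x$. Changing variables as in (9), the inner product of $\Phi_{g_1}(\bar P)$ and $\Phi_{g_2}(\bar Q)$ over the middle cubes equals
$$\int\bar p\,\bar q\int_{N\mu(I_x)}^{N\mu(R_x)}g_1(\bar pm)\,g_2(\bar qm)\,dm\ d\mu(x).$$
Extending the inner integral down to zero costs at most $CH^2n^{-1/4}$. Extending it to infinity affects a top cube $R$ only if $\bar p\mu(R)<1/N$, and then costs at most $H^2\bar p\mu(R)\le H^2/N$. The expression is therefore within $CH^2n^{-1/4}$ of $\int\kappa_{g_1,g_2}(\bar p,\bar q)\,d\mu$.

Finally, $\|ag(a\,\cdot)\|_2\le H\sqrt a$, and for $a<a'$,
$$\|a'g(a'\cdot)-ag(a\,\cdot)\|_2\le(a'-a)\|g(a'\cdot)\|_2+a\|g(a'\cdot)-g(a\,\cdot)\|_2\le2H\sqrt{a'-a}.$$
Returning from $\bar p,\bar q$ to $p,q$ thus costs at most $CH^2n^{-1/(8d)}$. ∎

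For the three parts of the theorem, put $L=(\log n)/(100d)$ and assume that $n$ is large.

**Part (a).** Let $w(t)=\sqrt{2/L}\,\sin(\pi t/L)$ on $[0,L]$ and $w=0$ elsewhere. Take $g(m)=m^{-1/2}w(-\log m)$. Then $\int g^2=1$, so the kernel is bounded by one. Also $H\le Ce^{3L/2}$, so the error in Lemma 7 is polynomially small. With $s=\log(a/b)$,
$$\sqrt{ab}-\kappa_{g,g}(a,b)=\frac{\sqrt{ab}}2\,\|w-w(\cdot+s)\|_2^2\le\sqrt{ab}\,\frac{\pi^2s^2}{2L^2}\le\frac{C(a+b)}{L^2}.$$
The last step uses $\sqrt{ab}=\max(a,b)e^{-|s|/2}$. Integrating against $\mu$ proves (a).

**Part (b).** The three integrands are exactly $\kappa_{g,g}(p,q)$ for, respectively,
$$g(m)=\sqrt2\,e^{-m},\qquad g(m)=\frac{1-e^{-m}}{m\sqrt{2\log2}},\qquad g(m)=\mathbf 1\{m\le1\}.$$
Let $R=e^L$. A linear cutoff gives, in each case, a $CR$-Lipschitz function $\tilde g$ supported in $[0,2R]$ with $\|g-\tilde g\|_2\le CR^{-1/2}$. By Cauchy–Schwarz, this changes $\kappa_{g,g}(a,b)$ by at most $C\sqrt{ab/R}$.

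Replacing $\tilde g(m)$ by $\sqrt{2R}\,\tilde g(2Rm)$ leaves $\kappa$ unchanged, and Lemma 7 then applies with $H\le CR^{5/2}$. The total error is at most $C(R^{-1/2}+R^5n^{-1/(17d)})\le Cn^{-1/(200d)}$.

**Part (c).** Let $w_1(t)=(1-|t-L/2|)_+$ and $w_2(t)=\min(1,t,L-t)_+$. Take
$$g_1(m)=m^{\alpha-1}w_1(-\log m),\qquad g_2(m)=m^{-\alpha}w_2(-\log m).$$
Then $H\le Ce^{2L}$ and
$$\kappa_{g_1,g_2}(a,b)=a^\alpha b^{1-\alpha}\int w_1(t-\log a)\,w_2(t-\log b)\,dt.$$
The integral lies in $[0,1]$ and equals one when $|\log(a/b)|\le L/2-2$. Outside that range, $a^\alpha b^{1-\alpha}\le C(a+b)e^{-\min(\alpha,1-\alpha)L/2}$. Integrating and applying Lemma 7 completes the proof. ∎
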